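\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\G}{\overline{G}}
\newcommand{\St}{\tilde S}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Necessary and sufficient conditions for weak and strong consistency of the likelihood moment estimators for a heavy-tailed linear process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martig and H\"usler showed that Zhang's likelihood moment estimators of the Generalized Pareto parameters are weakly consistent for linear processes with regularly varying innovations and sufficiently summable coefficients. Assuming only that the series defining the process converges, we find a necessary and sufficient condition for weak consistency. We then characterize strong consistency by a series criterion, for a class of processes which contains theirs and allows long memory. If the number $k$ of excesses is nondecreasing, the criterion is $k/\log\log n\to\infty$ for finite moving averages, but $k/(\log\log n)^2\to\infty$ for all other causal ARMA processes.

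\medskip\noindent
\textbf{Keywords} Generalized Pareto distribution $\cdot$ Linear processes $\cdot$ Long memory $\cdot$ Likelihood moment estimators $\cdot$ Strong consistency

\smallskip\noindent
\textbf{Mathematics Subject Classification} 60F15 $\cdot$ 60G70 $\cdot$ 62G32
\end{abstract}

\section{Introduction}

A random variable $X$ is heavy-tailed with extreme value index $\gamma>0$ if $\Prob(|X|>x)$ varies regularly with index $-1/\gamma$. Such a tail can be studied through block maxima or through the excesses over a high threshold. The second method goes back to Pickands (1975, \cite{Pickands}). It approximates the law of the excesses by the Generalized Pareto distribution (GPD) $1-(1+\gamma x/\sigma)^{-1/\gamma}$, whose parameters are estimated from the $k$ largest of $n$ observations. We study the likelihood moment estimators (LMEs) of Zhang (2007, \cite{Zhang}).

A standard model for dependent heavy-tailed data is the linear process
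\[
X_t=\sum_{j=0}^\infty c_jZ_{t-j}
\]
with iid innovations $Z_i$. It covers causal ARMA processes, whose coefficients decay geometrically, and fractionally integrated ones, whose coefficients decay like a power. Hsing (1991, \cite{Hsing}), Resnick \& St\u{a}ric\u{a} (1995, \cite{RS1}; 1998, \cite{RS2}) and J.\,B. Hill (2010, \cite{JHill}) proved weak consistency of the Hill estimator for classes of dependent sequences that include many such processes.

The work closest to ours is that of Martig \& H\"usler (2015, \cite{MH1}). They showed that the LMEs are weakly consistent if the innovations have balanced regularly varying tails and $\sum_j|c_j|^\delta<\infty$ for some $\delta<\min(1,1/\gamma)$. In \cite{MH2} they obtained asymptotic normality under geometric decay, mixing and second-order conditions. Central limit theorems for other threshold statistics, with polynomially decaying coefficients, are due to Bai \& Zhang (2022, \cite{Bai}) and Scheffel, Oesting \& Stupfler (2025, \cite{SOS1}; 2026, \cite{SOS2}).

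These results give sufficient conditions for convergence in probability or in law. For independent data, Deheuvels, Haeusler \& Mason (1988, \cite{DHM}) also characterized the sequences $k$ for which the Hill estimator converges almost surely; the critical order is $\log\log n$. For the LMEs of a linear process we know of no earlier necessary condition for consistency, and of no almost sure result.

Section 2 describes the model and the estimators. In section 3 we characterize weak consistency for \emph{every} convergent linear process with regularly varying innovations (Theorem \ref{weak}). The LMEs are always consistent if $\gamma<1/2$, whereas for $\gamma>1/2$ they can be inconsistent for all the choices $k=\lfloor n^a\rfloor$, $0<a<1$. In section 4 we characterize strong consistency when $\sum_j|c_j|^\delta<\infty$ for some $\delta<1/\gamma$ (Theorem \ref{strong}). For nondecreasing $k$ the criterion takes the following forms, the last one for innovations with a Pareto tail:
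\begin{center}
\begin{tabular}{ll}
\hline
process & strongly consistent if and only if\\ \hline
finite moving average & $k/\log\log n\to\infty$\\
any other causal ARMA process & $k/(\log\log n)^2\to\infty$\\
$|c_j|\asymp j^{-\beta}$ with $\beta>\gamma$ & $\sum_n n^{-1}k_n^{1-\beta/\gamma}<\infty$\\ \hline
\end{tabular}
\end{center}
Section 5 discusses what remains open.

\section{Fitting a Generalized Pareto distribution for an arbitrary convergent linear process}

Let $\{Z_i\}_{i\in\mathbb Z}$ be iid, let the real numbers $c_j$ be not all zero, and suppose that
\begin{equation}
X_t=\sum_{j=0}^\infty c_jZ_{t-j}\quad\text{converges almost surely.}\tag{A.1}
\end{equation}
Suppose also that, with $\alpha:=1/\gamma>0$ and a slowly varying function $L$,
\begin{equation}
\G(z):=\Prob(|Z_0|>z)=z^{-\alpha}L(z).\tag{A.2}
\end{equation}
These are our \textbf{Standing Assumptions}; they are in force throughout. Tail balance is not required. They imply $c_j\to0$, so after rescaling the innovations we may take $\max_j|c_j|=1$. We put $c_j=0$ for $j<0$ and $\G(\infty)=0$. The further condition
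\begin{equation}
\sum_{j=0}^\infty|c_j|^\delta<\infty\quad\text{for some }0<\delta<\alpha\tag{A.3}
\end{equation}
is assumed only where stated. It allows $\delta>1$, and hence long memory. It holds automatically if $\gamma<1/2$, since the three-series theorem gives $\sum_jc_j^2<\infty$.

Under (A.3) the tail of $|X_0|$ is asymptotically $\G(x)\sum_j|c_j|^\alpha$; see \cite{MS}, Lemma A.3, and \cite{HS} for balanced tails. In our setting this sum may be infinite. The appropriate comparison function is
\[
T(x):=\sum_{j=0}^\infty\G(x/|c_j|),
\]
and Lemma \ref{tail} below shows that $\Prob(|X_0|>x)\sim T(x)$ always varies regularly with index $-\alpha$.

Let $k=k_n\in\{1,\dots,n-1\}$, $n\ge2$, be an intermediate sequence, that is, $k\to\infty$ and $k/n\to0$. Let $b(t)$ be the $(1-1/t)$-quantile of $|X_0|$, and put $u=u_n:=\max(1,b(n/k))$. Then
\[
u\to\infty,\qquad nT(u)\sim k.
\]
The excesses over $u$ approximately follow the GPD with shape $\gamma$ and scale $\sigma(n/k):=\gamma u$. The scale used in \cite{MH1} is asymptotically equivalent to this one.

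Let $|X|_{n,1}\le\dots\le|X|_{n,n}$ be the order statistics of $|X_1|,\dots,|X_n|$, and put $Y_l:=|X|_{n,n-l}-|X|_{n,n-k}$. For a fixed $r<1$, $r\ne0$, the LMEs $(\hat\gamma,\hat\sigma)$ solve
\begin{equation}
\frac1k\sum_{l=0}^{k-1}\log(1+\hat\theta Y_l)=\hat\gamma,\qquad
\frac1k\sum_{l=0}^{k-1}(1+\hat\theta Y_l)^{r/\hat\gamma}=\frac1{1-r},\label{LME}
\end{equation}
where $\hat\theta:=\hat\gamma/\hat\sigma\neq0$ and $1+\hat\theta Y_0>0$. We call them \emph{weakly consistent} if a solution exists with probability tending to one and
\begin{equation}
\bigl(\hat\gamma,\ \hat\sigma/\sigma(n/k)\bigr)\to(\gamma,1)\label{cons}
\end{equation}
in probability. They are \emph{strongly consistent} if, almost surely, a solution exists for all large $n$ and (\ref{cons}) holds. Our results do not depend on which solution is chosen if there are several. As in \cite{MH1}, the main case is $r<0$.

\section{Weak consistency}

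The letter $C$ denotes positive constants that do not depend on $n$ or $i$, and sums over $i$ run through $\mathbb Z$. We often use Potter's bounds (\cite{BGT}, Theorem 1.5.6): for each $\kappa>0$ there is a $C$ such that
\begin{equation}
C^{-1}y^{-\alpha-\kappa}\le\G(yz)/\G(z)\le Cy^{-\alpha+\kappa},\qquad y,z\ge1.\label{potter}
\end{equation}

Let $V_t$ and $V_t'$ be the largest and the second largest of the terms $|c_jZ_{t-j}|$, $j\ge0$, and let $K_t$ be the number of these terms that exceed $1$. Put
\[
U_t:=\sum_jc_jZ_{t-j}\one\{|c_jZ_{t-j}|\le1\},\qquad R_t:=1+|U_t|+K_tV_t',\qquad p:=3\alpha/2 .
\]
The idea that a large value of $X_t$ is caused by a single term is classical (Davis \& Resnick, \cite{DR}). The first two lemmas give it an almost sure form.

\begin{lemma}\label{tail}
We have $\bigl||X_t|-V_t\bigr|\le R_t$ and $\E[(1+K_0)R_0^p]<\infty$. The function $T$ is finite and regularly varying with index $-\alpha$, and $\Prob(|X_0|>x)\sim T(x)$.
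\end{lemma}

\begin{proof}
The terms of the series tend to zero, so $T(x)<\infty$ by the second Borel--Cantelli lemma. Since $x/|c_j|\ge x$, we have $\G(yx/|c_j|)/\G(x/|c_j|)\to y^{-\alpha}$ uniformly over all $j$ with $c_j\neq0$. Hence $T$ varies regularly. The bound on $|X_t|-V_t$ follows from the triangle inequality, applied separately for $V_t\le1$ and $V_t>1$.

$U_0$ and $K_0$ are convergent series of independent variables bounded by $1$. By the three-series theorem and Rosenthal's inequality they have moments of all orders. As $\Prob(V_0'>x)\le T(x)^2$, the variable $V'_0$ has moments of all orders below $2\alpha$. H\"older's inequality now gives the moment bound. Finally, $T(x)-T(x)^2\le\Prob(V_0>x)\le T(x)$, and $\Prob(R_0>\eta x)=O(x^{-p})=o(T(x))$ for each $\eta>0$. This proves the tail equivalence.
\end{proof}

We compare the tail empirical function with a sum of independent counts:
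\[
S_n(x):=\frac1k\sum_{t=1}^n\one\{|X_t|>ux\},\quad
N_{n,i}(x):=\sum_{t=1}^n\one\{|c_{t-i}Z_i|>ux\},\quad
\St_n(x):=\frac1k\sum_iN_{n,i}(x).
\]

\begin{lemma}\label{red}
There are numbers $\eta_n\in(0,1/2]$ with $\eta_n\to0$ such that, almost surely, the event
\[
\Omega_n:=\Bigl\{\St_n((1+\eta_n)x)-\eta_nx^{-p}\le S_n(x)\le\St_n((1-\eta_n)x)+\eta_nx^{-p}\ \text{ for all }x\ge1/u\Bigr\}
\]
occurs for all large $n$.
\end{lemma}

\begin{proof}
Let $v\ge1$ and $0<\eta<1$, and suppose that $R_t\le\eta v$. Then $|X_t|>v$ implies $V_t>(1-\eta)v$. Moreover, at most one term $|c_jZ_{t-j}|$ exceeds $(1+\eta)v$, and if one does, then $|X_t|>v$. If instead $R_t>\eta v$, at most $K_t$ terms exceed $(1+\eta)v$. Taking $v=ux$, we obtain both inequalities with the error term
\[
\frac1k\sum_{t=1}^n(1+K_t)\one\{R_t>\eta ux\}\le\frac{nu^{-p}}{k}\,(\eta x)^{-p}\cdot\frac1n\sum_{t=1}^n(1+K_t)R_t^p .
\]
The last average is almost surely bounded by the ergodic theorem, and $nu^{-p}/k\sim u^{-p}/T(u)\to0$. For $\eta=\eta_n:=\min\{1/2,(nu^{-p}/k)^{1/(p+2)}\}$ the error is therefore $O(\eta_n^2)x^{-p}$ almost surely.
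\end{proof}

Potter's bounds for $T$ give
\begin{equation}
\E\St_n(x)=\frac nkT(ux)\to x^{-\alpha},\qquad \E\St_n(x)\le Cx^{-\alpha+\kappa}\quad(x\ge1).\label{mean}
\end{equation}
Fix $0\le s<\alpha$ and $m\ge0$, and consider, possibly along a subsequence, the relations
\begin{equation}
\St_n(x)\to mx^{-\alpha},\qquad\int_x^\infty\St_n(y)y^{s-1}dy\to\frac{mx^{s-\alpha}}{\alpha-s}\qquad\text{for each }x>0.\label{tilde}
\end{equation}
If the first holds in probability, so does the second: by monotonicity the convergence is uniform on compact intervals, and the remainder is controlled by (\ref{mean}) and Markov's inequality. If both hold almost surely, then Lemma \ref{red} and monotonicity show that, almost surely,
\begin{equation}
S_n(x)\to mx^{-\alpha}\ \text{ for all }x>0,\qquad\lim_{M\to\infty}\limsup_n\int_M^\infty S_n(x)x^{s-1}dx=0.\label{path}
\end{equation}

To connect this with the LMEs, put $Q_n(v):=|X|_{n,n-\lfloor kv\rfloor}/u$ for $0\le v\le1$. Thus $Q_n(v)>x$ if and only if $S_n(x)>v$. Define
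\[
D_n:=\int_0^1\log\bigl(1+Q_n(v)-Q_n(1)\bigr)dv,\qquad D_n^*:=\int_0^1\bigl(1+Q_n(v)-Q_n(1)\bigr)^{r/\gamma}dv,
\]
and $\Delta_n:=|D_n-\gamma|+|D_n^*-1/(1-r)|$. The next lemma is deterministic and also applies along subsequences. The monotonicity used in its proof is due to Zhang (\cite{Zhang}, Theorem 2.1) and is also the basis of \cite{MH1}; we derive it from the usual single-crossing argument.

\begin{lemma}\label{det}
(a) Let $s=0$ if $r<0$, and $r\alpha<s<\alpha$ if $0<r<1$. If (\ref{path}) holds with $m=1$, then (\ref{LME}) has a unique solution for all large $n$, and (\ref{cons}) holds.

(b) If $r<0$, then (\ref{cons}) implies $\Delta_n\to0$.
\end{lemma}

\begin{proof}
By concavity of the logarithm,
\begin{equation}
\min(1,x)\le\frac{\log(1+xy)}{\log(1+y)}\le\max(1,x),\qquad x,y>0.\label{logs}
\end{equation}
(a) For a law $P\ne\delta_0$ on $[0,\infty)$, and $x\ne0$ with $1+xy>0$ on its support, write
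\[
\xi_x(y):=\frac{\log(1+xy)}{\int\log(1+xw)P(dw)},\qquad\psi(x,P):=\int e^{r\xi_x}dP
\]
whenever the integrals are finite. If $P_n$ is the empirical law of the $Y_l/u$, then (\ref{LME}) reduces to $\psi(\hat\theta u,P_n)=1/(1-r)$.

Let $x<x'$. The function $\xi_x(y)$ is a positive multiple of $\int_0^y(1+xw)^{-1}dw$, and $(1+xw)/(1+x'w)$ decreases strictly in $w$. Hence $\xi_{x'}/\xi_x$ decreases strictly. Both functions have mean one, so there is a $y_0>0$ such that $\xi_x(y)-\xi_{x'}(y)$ has the sign of $y-y_0$ for $y>0$. With $\varphi(w):=e^{rw}$, convexity gives
\[
\varphi(\xi_x)-\varphi(\xi_{x'})\ge\varphi'(\xi_{x'})(\xi_x-\xi_{x'})\ge\varphi'(\xi_{x'}(y_0))(\xi_x-\xi_{x'}).
\]
The first inequality is strict outside $\{0,y_0\}$. Integrating, we see that $\psi(\cdot,P)$ decreases strictly if the support of $P$ contains two positive points.

By (\ref{path}), $Q_n(1)\to1$ and $P_n(y,\infty)=S_n(Q_n(1)+y)\to(1+y)^{-\alpha}=:P_\infty(y,\infty)$. Also by (\ref{path}), $\log(1+y)$ and $(1+y)^s$ are uniformly integrable under the $P_n$. Under $P_\infty$, the variable $\log(1+y)$ is exponential with mean $\gamma$, so $\psi(1,P_\infty)=1/(1-r)$. Since $r/\gamma<s$, we get $\psi(x,P_n)\to\psi(x,P_\infty)$ for all $x$ near $1$. Thus, for every small $\eta>0$ and all large $n$,
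\[
\psi(1-\eta,P_n)>1/(1-r)>\psi(1+\eta,P_n).
\]
So the root exists, is unique, and satisfies $\hat\theta u\to1$. By (\ref{logs}), $\hat\gamma\to\gamma$, and (\ref{cons}) follows.

(b) Here $\hat\theta u\to1$, so $\log(1+\hat\theta Y_l)/\hat\gamma=(1+o(1))\log(1+Y_l/u)/\gamma$ uniformly in $l$, by (\ref{logs}). Insert this in (\ref{LME}) and use that $\sup_{w\ge0}|e^{r\lambda w}-e^{rw}|\to0$ as $\lambda\to1$.
\end{proof}

Necessity rests on the effect of one large innovation. For $\varepsilon>0$ let $z_{n,i}(\varepsilon)$ be the unique solution $z$ of
\begin{equation}
\sum_{t=1}^n\log^+\bigl(|c_{t-i}|z/u_n\bigr)=\varepsilon k_n,\label{zdef}
\end{equation}
or $\infty$ if all these coefficients vanish. Note that $z_{n,i}(\varepsilon)\ge u_n$. When it is finite, put
\[
\rho_{n,i}(x):=\frac1k\sum_{t=1}^n\one\{|c_{t-i}|z_{n,i}(\varepsilon)>ux\},\qquad\text{so that}\quad\int_1^\infty\rho_{n,i}(x)\frac{dx}x=\varepsilon .
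\]
Given $a>0$, we call such a pair $(n,i)$ \emph{wide} if $\rho_{n,i}(1)>a$, and \emph{narrow} otherwise. We also need
\[
J_n:=\St_n(1)+\frac\alpha2\int_1^\infty\St_n(x)x^{\alpha/2-1}dx\ \ge\ \sup_{x\ge1}x^{\alpha/2}\St_n(x).
\]
By (\ref{mean}), $\E J_n\to2$.

\begin{lemma}\label{jump}
Let $r<0$. Fix a sufficiently small $\varepsilon>0$, and then a sufficiently small $a>0$. For all large $n$ and every wide pair $(n,i)$ there are events $A_{n,i}\in\sigma(Z_i)$ and $B_{n,i}\in\sigma(Z_l:l\ne i)$ such that
\[
\Prob(A_{n,i})\ge C^{-1}\G(z_{n,i}(\varepsilon)),\qquad\Prob(B_{n,i})\ge\tfrac12,\qquad\Delta_n\ge\varepsilon/2\ \text{ on }A_{n,i}\cap B_{n,i}\cap\Omega_n .
\]
If $\St_n(x)\overset{P}{\to}x^{-\alpha}$ for each $x>0$, the same holds for narrow pairs.
\end{lemma}

\begin{proof}
Write $\rho=\rho_{n,i}$, $Q=Q_n$, $y:=|Z_i|/z_{n,i}(\varepsilon)$ and $\St_n^{(i)}:=\St_n-N_{n,i}/k$. Then
\[
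\St_n(x)=\rho(x/y)+\St_n^{(i)}(x).
\]
The event $A_{n,i}$ will confine $y$ to one of three fixed intervals, so the bound on its probability follows from (A.2). All $o(1)$ terms below are deterministic and uniform in $i$.

For a wide pair let $B_{n,i}:=\{\St_n^{(i)}(x)\le6x^{-\alpha/2}\text{ for all }x\ge1\}$. This event contains $\{J_n\le6\}$, so its probability is at least $1/2$ for large $n$. On $B_{n,i}\cap\Omega_n$, for large $n$,
\begin{equation}
\rho\bigl((1+\eta_n)x/y\bigr)-\eta_n\le S_n(x)\le\rho\bigl((1-\eta_n)x/y\bigr)+7x^{-\alpha/2},\qquad x\ge2.\label{sand}
\end{equation}
Put $x_0:=\max\{2,(14/a)^{2\gamma}\}$, so that $7x_0^{-\alpha/2}\le a/2$, and put $\vartheta:=a/(8x_0)$. Let $w(v):=\inf\{x\ge0:\rho(x)\le v\}$, $w_1:=w(a/2)$ and $w_2:=w(1-a/2)$. Then $w_2\le w_1$ and $1<w_1\le e^{2\varepsilon/a}$. For $y$ in a bounded subset of $[2x_0,\infty)$, (\ref{sand}) yields
\begin{equation}
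Q(a/4)\ge yw_1-o(1),\qquad Q(a)\le yw_1+o(1),\qquad Q(1)\le\max(yw_2,x_0)+o(1).\label{quant}
\end{equation}
If $w_2>3/4$, it also yields $Q(1-a)\ge yw_2-o(1)$.

\emph{Case 1: the pair is wide and $w_1-w_2>\vartheta$.} Choose $M\ge2x_0$ with $(a/4)\log(\vartheta M)>\gamma+\varepsilon$, and let $A_{n,i}:=\{M<y\le2M\}$. By (\ref{quant}),
\[
Q(a/4)-Q(1)\ge\min(\vartheta y,y-x_0)-o(1)\ge\vartheta M-1 .
\]
Hence $D_n\ge(a/4)\log(\vartheta M)>\gamma+\varepsilon$.

\emph{Case 2: the pair is wide and $w_1-w_2\le\vartheta$.} Let $A_{n,i}:=\{2x_0<y\le4x_0\}$. Now $w_2>3/4$, so $Q(a)-Q(1-a)\le4x_0\vartheta+o(1)\le a$. With $\ell:=\log(1+Q(a)-Q(1))$, this gives
\[
D_n^*\le a+e^{r(\ell-a)/\gamma}.
\]
On the other hand, using (\ref{sand}) for $x\ge8x_0$,
\[
D_n-\ell\le\int_0^a\log(1+Q(v))\,dv=\int_0^\infty\frac{\min(a,S_n(x))}{1+x}\,dx\le a\log(1+8x_0)+\varepsilon+\gamma a .
\]
For small $a$ we thus have $a\le\varepsilon$ and $\ell-a\ge D_n-2\varepsilon$. If $\Delta_n<\varepsilon/2$, it follows that
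\[
\frac1{1-r}\le2\varepsilon+e^{r(1-3\varepsilon/\gamma)} .
\]
This is false for small $\varepsilon$, because $e^r<1/(1-r)$.

\emph{Case 3: the pair is narrow.} Put $q:=(1+a)(1-2a)^{-\gamma}$, $A_{n,i}:=\{1<y\le1+a\}$ and
\[
B_{n,i}:=\Bigl\{\St_n^{(i)}(q)\le1-2a,\quad\int_{q^3}^\infty\St_n^{(i)}(x)\frac{dx}x\ge\gamma q^{-3\alpha}-a\Bigr\}.
\]
Unless $|Z_i|>u$, the functions $\St_n^{(i)}$ and $\St_n$ agree on $[1,\infty)$. Since (\ref{tilde}) holds in probability with $m=1$, we have $\Prob(B_{n,i})\to1$ uniformly in $i$. On $A_{n,i}\cap B_{n,i}\cap\Omega_n$, for large $n$, we have $S_n(q^2)\le a+(1-2a)+\eta_n\le1$, so $Q(1)\le q^2$. As $1+x-q^2\ge x/q^2$ for $x\ge q^2$,
\begin{align*}
D_n&\ge\frac1k\sum_{t=1}^n\log^+\frac{|X_t|}{uq^2}=\int_{q^2}^\infty S_n(x)\frac{dx}x\ge\int_{q^3}^\infty\St_n(x)\frac{dx}x-o(1)\\
&\ge(\gamma q^{-3\alpha}-a)+(\varepsilon-3a\log q)-o(1).
\end{align*}
For small $a$ and large $n$ this exceeds $\gamma+\varepsilon/2$.
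\end{proof}

Consider a family of pairs covered by Lemma \ref{jump} whose indices $i$ are distinct, and let $\Sigma$ be the sum of their probabilities $\Prob(A_{n,i})$. These events $A_{n,i}$ are independent, and $\Prob(A_{n,i}\cap B_{n,i})\ge\Prob(A_{n,i})/2$. The Chung--Erd\H os inequality $\Prob(\bigcup_l E_l)\ge(\sum_l\Prob(E_l))^2/\sum_{l,l'}\Prob(E_l\cap E_{l'})$ therefore gives
\begin{equation}
\Prob\Bigl(\bigcup(A_{n,i}\cap B_{n,i})\Bigr)\ge\frac{\Sigma}{4(1+\Sigma)}.\label{CE}
\end{equation}
This extends to infinite families by taking limits, with the bound $1/4$ if $\Sigma=\infty$. We can now prove the first main result.

\begin{theorem}\label{weak}
Let the Standing Assumptions hold, let $k$ be an intermediate sequence, and let $r<0$. The LMEs are weakly consistent if and only if
\begin{equation}
\frac1k\sum_{i\in\mathbb Z}\E\bigl(N_{n,i}(1)-\varepsilon k\bigr)^+\to0\qquad\text{for every }\varepsilon>0.\tag{C.1}
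\end{equation}
Condition (C.1) is also sufficient for $0<r<1$.
\end{theorem}

\begin{proof}
We start with the classical truncation argument for sums of independent nonnegative variables. Suppose that
\begin{equation}
\sum_i\Prob(N_{n,i}(1)>\varepsilon k)\to0\qquad\text{for every }\varepsilon>0.\label{small}
\end{equation}
Choose $\varepsilon_n\to0$ so slowly that (\ref{small}) holds with $\varepsilon=\varepsilon_n$, and put
\[
m_n:=\frac1k\sum_i\E\min(N_{n,i}(1),\varepsilon_nk)\le1+o(1).
\]
If $w\le1$ is the $l$th largest of $|c_{1-i}|,\dots,|c_{n-i}|$, then $\Prob(N_{n,i}(x)\ge l)=\G(ux/w)$. Hence, for fixed $x$ and uniformly in $i$ and $l\ge1$,
\[
\Prob(N_{n,i}(x)\ge l)=(x^{-\alpha}+o(1))\Prob(N_{n,i}(1)\ge l).
\]
It follows that $k^{-1}\sum_i\min(N_{n,i}(x),\varepsilon_nk)$ has mean $m_nx^{-\alpha}+o(1)$, and equals $\St_n(x)$ with probability tending to one. Its variance is at most $\varepsilon_n\E\St_n(x)\to0$. Thus
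\begin{equation}
\St_n(x)-m_nx^{-\alpha}\overset{P}{\to}0.\label{mn}
\end{equation}
Any subsequence along which $m_n\to m$ therefore has a further subsequence along which (\ref{tilde}), and hence (\ref{path}), holds almost surely.

\emph{Sufficiency.} By Markov's inequality, (C.1) implies (\ref{small}). It also allows us to choose $\varepsilon_n$ so that $m_n\to1$. Lemma \ref{det}(a) and the subsequence criterion for convergence in probability give weak consistency.

\emph{Necessity.} By Lemma \ref{det}(b), $\Delta_n\overset{P}{\to}0$. Take $\varepsilon$ and $a$ as in Lemma \ref{jump}. Applying (\ref{CE}) to the wide pairs with a given $n$, and using $\Prob(\Omega_n)\to1$, we get
\[
\sum_{i:\,(n,i)\text{ wide}}\G(z_{n,i}(\varepsilon))\to0 .
\]
For a narrow pair and $x_1:=e^{\varepsilon/(2a)}$ we have $\int_{x_1}^\infty\rho_{n,i}(x)dx/x\ge\varepsilon/2$. If $|Z_i|>z_{n,i}(\varepsilon)$, the index $i$ therefore contributes at least $(\alpha\varepsilon/4)x_1^{\alpha/2}$ to $J_n$. Taking expectations,
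\[
\limsup_n\sum_{i:\,(n,i)\text{ narrow}}\G(z_{n,i}(\varepsilon))\le\frac{8\gamma}{\varepsilon}e^{-\alpha\varepsilon/(4a)} .
\]
Letting $a\to0$ shows that $\sum_i\G(z_{n,i}(\varepsilon))\to0$ for all small $\varepsilon$. Since $N_{n,i}(1)>\varepsilon k$ implies $e|Z_i|>z_{n,i}(\varepsilon)$, regular variation gives (\ref{small}).

Suppose that $m_n\to m<1$ along a subsequence. Along a further subsequence (\ref{path}) holds almost surely with $s=0$. Then $Q_n(1)\to m^\gamma$ and, since $S_n(Q_n(1))\le1$,
\[
D_n=\int_0^\infty S_n(Q_n(1)+y)\frac{dy}{1+y}\to\int_0^\infty m(m^\gamma+y)^{-\alpha}\frac{dy}{1+y}<\int_0^\infty\frac{dy}{(1+y)^{1+\alpha}}=\gamma .
\]
This contradicts $\Delta_n\overset{P}{\to}0$. So $m_n\to1$, and (C.1) follows because its left side is eventually at most $\E\St_n(1)-m_n$.
\end{proof}

\begin{corollary}\label{corw}
Condition (C.1) follows from
\begin{equation}
\sum_{j\ge\varepsilon k}\G(u/|c_j|)=o(T(u))\qquad\text{for every }\varepsilon>0,\label{simple}
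\end{equation}
and the two are equivalent if $|c_j|$ is nonincreasing. The LMEs are weakly consistent for every intermediate sequence and every $r<1$, $r\ne0$, in each of the following cases: (A.3) holds; $\gamma<1/2$; $L$ is bounded away from $0$ and $\infty$ on $[1,\infty)$.
\end{corollary}

\begin{proof}
Let $l=\lceil\varepsilon k\rceil$. The number $(N_{n,i}(1)-l)^+$ is at most the number of times $t\in[1,n]$ with $t-i\ge l$ and $|c_{t-i}Z_i|>u$. If $|c_j|$ is nonincreasing, it equals the number of such times in $[l+1,n]$. Hence
\[
\sum_i\E(N_{n,i}(1)-l)^+\le n\sum_{j\ge l}\G(u/|c_j|),
\]
and in the monotone case equality holds with $n-l$ in place of $n$. This proves the first claim.

Under (A.3), which covers $\gamma<1/2$, we have $\G(u/|c_j|)\le C|c_j|^\delta\G(u)\le C|c_j|^\delta T(u)$ by (\ref{potter}), and (\ref{simple}) follows. In the last case the same bound holds with $\delta=\alpha$, and $\sum_j|c_j|^\alpha<\infty$ because $T(1)<\infty$.
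\end{proof}

The theorem of \cite{MH1} is contained in the first case. Condition (C.1) can, however, fail for very natural sequences $k$.

\begin{example}
Let $\gamma>1/2$ and $c_j=(j+1)^{-\gamma}$, and let $Z_0$ be symmetric with $\G(z)\sim z^{-\alpha}(\log z)^{-2}$. Then $T(1)<\infty$. Since $\alpha<2$, Karamata's theorem and the three-series theorem give (A.1). Comparison with an integral shows that, as $u\to\infty$ and uniformly in $l\ge0$,
\[
\sum_{j\ge l}\G(u/c_j)\sim\frac{u^{-\alpha}}{\gamma\,(\log u+\gamma\log(l+1))}.
\]
As $\log u\sim\gamma\log(n/k)$, the sum in (\ref{simple}) is asymptotic to $T(u)\log(n/k)/\log n$. So for $r<0$ the LMEs are weakly consistent if and only if $\log k/\log n\to1$.
\end{example}

\section{Strong consistency}

Recall $z_{n,i}(\varepsilon)$ from (\ref{zdef}), and put
\[
z_i(\varepsilon):=\inf_{n}z_{n,i}(\varepsilon),\qquad\pi_n(\varepsilon):=\sum_i\G(z_{n,i}(\varepsilon))\le nT(u).
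\]
Thus $z_i(\varepsilon)$ is the size at which the $i$th innovation alone produces log-excesses with sum $\varepsilon k_n$ for some $n$. Our criterion is
\begin{equation}
\sum_{i\in\mathbb Z}\G(z_i(\varepsilon))<\infty\qquad\text{for every }\varepsilon>0.\tag{C.2}
\end{equation}
It concerns one innovation at a time. The next lemma shows that deviations caused by many innovations together are controlled by the same quantities. Put
\[
\Lambda_{n,i}(x):=\frac1k\sum_{t=1}^n\log^+\frac{|c_{t-i}Z_i|}{ux}.
\]
Then $\sum_i\Lambda_{n,i}(x)=\int_x^\infty\St_n(y)dy/y$ and $N_{n,i}(ex)/k\le\Lambda_{n,i}(x)$. Moreover, $\Lambda_{n,i}(x)>\varepsilon$ if and only if $|Z_i|>xz_{n,i}(\varepsilon)$.

\begin{lemma}\label{conc}
Fix $x>0$, and let $W_{n,i}$ be either $\Lambda_{n,i}(x)$ or $N_{n,i}(ex)/k$. For every $\zeta>0$ there is an $\varepsilon>0$ such that, for all large $n$,
\[
\Prob\Bigl(\Bigl|\sum_i\bigl[W_{n,i}\wedge\varepsilon-\E(W_{n,i}\wedge\varepsilon)\bigr]\Bigr|>\zeta\Bigr)\le C\pi_n(\varepsilon)^2 .
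\]
\end{lemma}

\begin{proof}
Let $n$ be so large that $xu\ge1$, and put
\[
\Psi(y):=\sum_i\Prob(\Lambda_{n,i}(x)>y)=\sum_i\G(xz_{n,i}(y))\le C\pi_n(y).
\]
By (\ref{mean}), $\int_0^\infty\Psi(y)dy\le C_1$, and hence $\Psi(y)\le C_1/y$. Write $\Psi(\varepsilon)=e^{-h}$. We may assume $h\ge1$, since otherwise the claim is trivial.

The two bounds in (\ref{potter}) with $\kappa=\alpha/2$ give
\[
\G(zv^\tau)\le C_2\,\G(z)^{1-\tau/3}\,\G(zv)^{\tau/3},\qquad z,v\ge1,\quad0\le\tau\le1 .
\]
The left side of (\ref{zdef}) is convex in $\log z$, so $y\mapsto\log z_{n,i}(y)$ is concave. For $0<y_0\le y\le\varepsilon$ write $y=(1-\tau)y_0/2+\tau\varepsilon$, and note that $\tau\ge y/(2\varepsilon)$. Concavity, the last display and H\"older's inequality yield
\begin{equation}
\Psi(y)\le C_2\Psi(y_0/2)^{1-\tau/3}\Psi(\varepsilon)^{\tau/3}\le C_2(1+2C_1/y_0)e^{-hy/(6\varepsilon)}.\label{interp}
\end{equation}

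Let $\lambda:=3h/\zeta$. Every bounded $W\ge0$ satisfies $\log\E e^{\pm\lambda(W-\E W)}\le\E(e^{\lambda W}-1-\lambda W)$. By independence and Markov's inequality, the probability in the lemma is therefore at most $2e^{-3h+I}$, where
\[
I:=\int_0^\varepsilon\lambda(e^{\lambda y}-1)\Psi(y)\,dy .
\]
Fix $a_0>0$ with $3C_1(e^{a_0}-1)/\zeta\le1/2$, and take $y_0:=a_0/\lambda$. The range $y\le y_0$ contributes at most $h/2$ to $I$. If $\varepsilon\le\zeta/36$, then $\lambda\le h/(12\varepsilon)$, and by (\ref{interp}) the remaining range contributes at most
\[
\lambda C_2\Bigl(1+\frac{2C_1\lambda}{a_0}\Bigr)\frac{12\varepsilon}h\le\frac{36C_2\varepsilon}\zeta\Bigl(1+\frac{6C_1}{a_0\zeta}\Bigr)h .
\]
This is at most $h/2$ for a small $\varepsilon$ that does not depend on $n$. The probability is then at most $2e^{-2h}=2\Psi(\varepsilon)^2$.
\end{proof}

The sequence $k$ may oscillate, so we discretize the sample size and the threshold together. For $q>1$ consider the cells
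\[
\{n:\ q^l\le n<q^{l+1},\ q^m\le u_n<q^{m+1}\},\qquad l,m\in\mathbb N_0 .
\]
Let $\mathcal N$ consist of the least and the greatest element of each nonempty cell.

\begin{lemma}\label{grid}
Let (A.3) hold and put $\kappa:=(\alpha-\delta)/2$. There is a $C$ such that for all $n$, all $\varepsilon>0$ and all $M\ge1$,
\begin{equation}
\sum_i\G\bigl(\max\{z_{n,i}(\varepsilon),Mu\}\bigr)\le C\varepsilon^{-1}\max\{(\varepsilon k)^{1/\delta},M\}^{-\kappa}.\label{loc}
\end{equation}
If (C.2) holds as well, then $\sum_{n\in\mathcal N}\pi_n(\varepsilon)^2<\infty$ for every $\varepsilon>0$ and $q>1$.
\end{lemma}

\begin{proof}
Put $y_i:=z_{n,i}(\varepsilon)/u$ and $d_i:=\sum_{t=1}^n|c_{t-i}|^\delta$. Then $d_i\le C$ and $\sum_id_i\le Cn$. From (\ref{zdef}) and $\log^+y\le y^\delta/\delta$ we get $\delta\varepsilon k\le d_iy_i^\delta$ whenever $y_i<\infty$. Hence $y_i\ge C^{-1}(\varepsilon k)^{1/\delta}$ and $\sum_iy_i^{-\delta}\le Cn/(\varepsilon k)$. By (\ref{potter}), the $i$th term in (\ref{loc}) is at most $C\G(u)y_i^{-\delta}\max(y_i,M)^{-\kappa}$. Since $\G(u)\le T(u)\le Ck/n$, this proves (\ref{loc}).

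Now fix $\varepsilon$ and $q$. For integers $h\ge1$ let $\mathcal N_h:=\{n\in\mathcal N:\pi_n(\varepsilon)>2^{-h}\}$. If $n\in\mathcal N_h$, then (\ref{loc}) with $M=1$ gives $k_n\le2^{Ch}$. For $M=M_h:=2^{Ch}$, with $C$ large enough, the right side of (\ref{loc}) is at most $2^{-h-1}$. Therefore
\[
\sum_i\Prob\bigl(z_{n,i}(\varepsilon)<|Z_0|\le M_hu_n\bigr)\ge2^{-h-1},\qquad n\in\mathcal N_h .
\]
By (C.2) the measure $\nu(B):=\sum_i\Prob(|Z_0|>z_i(\varepsilon),\,|Z_0|\in B)$ is finite. If the cell $(l,m)$ meets $\mathcal N_h$, the last display shows that $\nu((q^m,M_hq^{m+1}])\ge2^{-h-1}$. As $m$ varies, each point lies in $O(h)$ of these intervals, so only $O(h2^h)$ values of $m$ occur.

Given $m$, we have $n\asymp k_n/T(q^m)$ with $1\le k_n\le2^{Ch}$, so only $O(h)$ values of $l$ occur. Thus $\#\mathcal N_h=O(h^22^h)$. In particular $\mathcal N_1$ is finite, and
\[
\sum_{n\in\mathcal N\setminus\mathcal N_1}\pi_n(\varepsilon)^2\le\sum_{h\ge1}4^{-h}\,\#\mathcal N_{h+1}<\infty.\qedhere
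\]
\end{proof}

\begin{theorem}\label{strong}
Let the Standing Assumptions and (A.3) hold, let $k$ be an arbitrary intermediate sequence, and let $r<0$. The LMEs are strongly consistent if and only if (C.2) holds. The necessity of (C.2) does not require (A.3).
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Fix $q>1$, $x>0$ and $\zeta>0$, and take $W_{n,i}$ and $\varepsilon$ as in Lemma \ref{conc}. By (C.2), regular variation and the Borel--Cantelli lemma, almost surely only finitely many $i$ satisfy $|Z_i|>xz_i(\varepsilon)$. For each of them $\Lambda_{n,i}(x)=0$ as soon as $xu_n\ge|Z_i|$. So, almost surely, $\sup_iW_{n,i}\le\varepsilon$ for all large $n$. The truncation does not affect the limit of the means either, because (\ref{loc}) gives
\[
\sum_i\E(W_{n,i}-\varepsilon)^+\le C\int_\varepsilon^\infty\pi_n(y)\,dy=O(k^{-\kappa/\delta}).
\]
Lemmas \ref{conc} and \ref{grid} and the Borel--Cantelli lemma now show that
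\[
\limsup_{n\in\mathcal N}\Bigl|\sum_i(W_{n,i}-\E W_{n,i})\Bigr|\le\zeta\qquad\text{almost surely.}
\]
Since $x$ and $\zeta$ are arbitrary, (\ref{mean}) shows that (\ref{tilde}) holds almost surely along $\mathcal N$, with $m=1$ and $s=0$.

For a general $n$, let $n^-$ and $n^+$ be the least and the greatest element of its cell. Then
\[
k_{n^-}\St_{n^-}(qx)\le k_n\St_n(x)\le k_{n^+}\St_{n^+}(x/q),\qquad x>0.
\]
Because $k_n\sim nT(u_n)$, all limit points of $k_{n^\pm}/k_n$ lie in $[q^{-1-\alpha},q^{1+\alpha}]$. Letting $q\downarrow1$ along a sequence, we obtain both relations in (\ref{tilde}) almost surely along all integers. Hence (\ref{path}) holds, and Lemma \ref{det}(a) gives strong consistency.

\emph{Necessity.} By Lemma \ref{det}(b), $\Delta_n\to0$ almost surely. The LMEs are also weakly consistent, so the proof of Theorem \ref{weak} gives (\ref{mn}) with $m_n\to1$. Lemma \ref{jump} therefore applies to wide and narrow pairs alike.

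Suppose that the series in (C.2) diverges for some $\varepsilon$. It then diverges for all smaller $\varepsilon$, so we may take $\varepsilon$ and $a$ as in Lemma \ref{jump}. Since $z_{n,i}(\varepsilon)\ge u_n\to\infty$, each finite infimum $z_i(\varepsilon)$ is attained at some $n(i)$. The indices with $n(i)<N$ contribute at most $\sum_{n<N}\pi_n(\varepsilon)<\infty$ to the series. Hence $\sum_{i:\,n(i)\ge N}\Prob(A_{n(i),i})=\infty$ for every large $N$, and (\ref{CE}) yields
\[
\Prob\Bigl(\sup_{n\ge N}\Delta_n\ge\varepsilon/2\Bigr)\ge\frac14-\Prob\Bigl(\bigcup_{n\ge N}\Omega_n^c\Bigr).
\]
By Lemma \ref{red} the right side tends to $1/4$, which contradicts $\Delta_n\to0$ almost surely.
\end{proof}

We finish by evaluating (C.2) for the usual time series models.

\begin{corollary}\label{cors}
Let the Standing Assumptions hold, let $r<0$, and let the intermediate sequence $k_n$ be nondecreasing.
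\begin{enumerate}
\item[(a)] If only finitely many $c_j$ are nonzero, the LMEs are strongly consistent if and only if $k_n/\log\log n\to\infty$.
\item[(b)] If $X_t$ is a causal ARMA process with infinitely many nonzero $c_j$, they are strongly consistent if and only if $k_n/(\log\log n)^2\to\infty$.
\item[(c)] If $|c_j|\asymp j^{-\beta}$ as $j\to\infty$, with $\beta>\gamma$, they are strongly consistent if and only if $\sum_n\G(u_nk_n^\beta)<\infty$. If $L$ is bounded away from $0$ and $\infty$ on $[1,\infty)$, this means $\sum_nn^{-1}k_n^{1-\beta/\gamma}<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
In all three cases (A.3) holds, and so $\G(u)\asymp T(u)\sim k/n$. For $\zeta>0$ let $g_\zeta(k)$ be $e^{\zeta k}$, $e^{\zeta\sqrt k}$ and $\zeta k^\beta$ in cases (a), (b) and (c), respectively. Put $v_n:=u_ng_\zeta(k_n)$. We first show that (C.2) is equivalent to
\begin{equation}
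\sum_n\G(v_n)<\infty\qquad\text{for every }\zeta>0.\label{gser}
\end{equation}

Assume (C.2) and fix $\zeta$. We claim that for some $\varepsilon>0$ and all large $k$,
\[
\sum_{j=0}^k\log^+(|c_j|g_\zeta(k))\ge\varepsilon k .
\]
In case (a) the largest coefficient suffices. In case (c) a positive proportion of the terms exceed $1$. In case (b) the $c_j$ eventually satisfy a linear recursion of some order $d\ge1$ with an invertible companion matrix, and its state vector is nonzero. Thus $\max(|c_j|,\dots,|c_{j+d-1}|)\ge e^{-Cj}$ for large $j$. It follows that at least $C^{-1}\sqrt k$ of the terms exceed $\zeta\sqrt k/2$, which proves the claim. For large $n$ and $i=\lceil n/2\rceil$ we have $i+k\le n$, so $z_i(\varepsilon)\le z_{n,i}(\varepsilon)\le v_n$. Each $i$ arises from at most two values of $n$, and (\ref{gser}) follows.

Conversely, assume (\ref{gser}) and fix $\varepsilon$. For $y\ge1$ the sum $\sum_j\log^+(|c_j|y)$ is at most $C\log y$, $C(1+\log y)^2$ and $Cy^{1/\beta}$ in the three cases. Hence there is a $\zeta>0$ such that $z_{n,i}(\varepsilon)\ge C^{-1}v_n$ for all $n$ and $i$. Let $\gamma'>\gamma$, with $\gamma'=\beta$ in case (c). Potter's bounds for the nondecreasing function $\max(1,b)$ give $u_m\le C(k_n/k_m)^{\gamma'}u_n$ for $m\le n$, and therefore $v_m\le Cv_n$. So $z_{n,i}(\varepsilon)\ge C^{-1}v_{|i|}$ for $n\ge|i|\ge2$. For $n<|i|$ we have $z_{n,i}(\varepsilon)=\infty$ if $i>0$, and $z_{n,i}(\varepsilon)\ge1/\max_{j>|i|}|c_j|$ if $i<0$. Consequently
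\[
\sum_{|i|\ge2}\G(z_i(\varepsilon))\le C\sum_{m\ge2}\G(v_m)+\sum_{m\ge2}\G\Bigl(1\big/\max_{j>m}|c_j|\Bigr).
\]
The last series converges in all three cases, so (C.2) holds.

In case (c), regular variation makes the value of $\zeta$ irrelevant, and both assertions follow from (\ref{gser}). In cases (a) and (b), put $f_n:=k_n$ and $f_n:=\sqrt{k_n}$, respectively. By (\ref{potter}), condition (\ref{gser}) says that $\sum_nn^{-1}e^{-\zeta f_n}<\infty$ for every $\zeta>0$. This holds if $f_n/\log\log n\to\infty$. Conversely, since $f_n$ is nondecreasing, it implies that $e^{-\zeta f_N}\log N$ is bounded for every $\zeta>0$, and hence that $f_N/\log\log N\to\infty$.
\end{proof}

\section{Concluding remarks and outlook}

Weak consistency does not distinguish between the models of Corollary \ref{cors}, since every intermediate sequence will do. Strong consistency does. For instance, $k\sim(\log\log n)^{3/2}$ gives strong consistency for independent data, but not for any AR(1) process with a nonzero coefficient. For a fractionally integrated process with $|c_j|\asymp j^{d-1}$, $d<1-\gamma$, and Pareto innovation tails, $k\sim(\log n)^a$ gives strong consistency exactly when $a>\gamma/(1-d-\gamma)$.

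The sufficiency proofs establish (\ref{path}) and so apply to other estimators as well. In particular, the Hill estimator $\int_{Q_n(1)}^\infty S_n(x)dx/x$ converges to $\gamma$ in probability under (C.1), and almost surely under (A.3) and (C.2). The necessity proofs use the equations (\ref{LME}) and are specific to the LMEs.

Two questions remain open. First, without (A.3) we have shown only that (C.1) and (C.2) are necessary for strong consistency, and we do not know whether they are sufficient. This gap can arise only for $\gamma\ge1/2$. Second, for $0<r<1$ we have proved only the sufficiency part of Theorem \ref{weak}. The second equation in (\ref{LME}) then involves a positive power of the excesses, so the almost sure criterion may be different.

\end{document}
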